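# A Sharp Threshold for Detecting Model Mismatch in Bounded-Degree Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted community model may be wrong because its communities contain finer ones. We determine when such a mismatch can be tested at bounded average degree. The fitted model is any stochastic block model with positive connection probabilities, and its own communities may be only partially recoverable. The mismatch is any refinement that preserves each node's expected number of neighbors in each fitted community, taken at a strength $r\in[0,1]$. Let $t_c$ be the edge density at which the mismatch first becomes weakly recoverable at some strength. Below $t_c$, all these models are mutually contiguous, and their likelihood ratio is asymptotically an explicit posterior average over short cycles. Above $t_c$, along a subsequence of graph sizes, an interval of strengths can be tested with exponentially small false alarm probability. For symmetric splits, $t_c$ is the weak recovery threshold of the split model itself. The main tool is a sharpness theorem: below $t_c$, the posterior correlations of the mismatch have mean square $O(1/n)$. The results are information-theoretic and leave the critical density open.

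## I. Introduction

Model-based community detection comes with guarantees only when the model is right. Chen and Wu [1] therefore score a clustering by two terms, one for community detectability and one for model mismatch. They analyze the first term in dense graphs and compare four candidates for the second by experiment. This raises a basic question: when can *any* statistic reveal that a fitted block model is wrong?

At bounded degree, the answer is known when the fitted model has one community. Mossel, Sly and Sohn [2] proved that a symmetric block model can be told apart from an Erdős–Rényi graph exactly when its communities can be weakly recovered, except at the critical density. Below that density, short cycles determine the likelihood ratio. Their proof computes second moments under a null model with independent edges.

Model selection usually starts from a null model that already has communities. Both likelihoods are then partition functions. One cannot condition on the fitted labels, because at bounded degree a positive fraction of them cannot be recovered. We treat this case, with the following contributions.

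- **Sharpness.** Below the recovery threshold, the mismatch has finite susceptibility (Theorem 1). The fitted model may be below, at, or above any of its own thresholds.
- **A threshold for mismatch.** Along the segment of models from the fitted model to a degree-preserving refinement, testing and weak recovery first become possible at the same density (Theorem 2).
- **The optimal mismatch metric.** Below that density we identify the likelihood ratio. All evidence of mismatch lies in the short cycles and their positions relative to the fitted communities (Theorem 2).
- **The number of communities.** For symmetric splits, the endpoint of the segment determines the threshold (Theorem 3). This gives a sharp threshold for testing $K_0$ against $K_0+1$ communities when one is split in equal halves, for all but finitely many split strengths (Corollary 1).

## II. General Framework

### A. Notations

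We write $|\cdot|$ for the Euclidean or Frobenius norm, $e_a$ for a standard basis vector, and $H^+$ for the pseudoinverse of $H$. All model parameters are fixed as $n\to\infty$. Constants $c,C>0$ may depend on the model and on the densities under discussion. Further dependence is shown by subscripts or stated. For a function $\Phi$ of a graph, $D_e\Phi$ is its change when one copy of the edge $e$ is added.

### B. Preliminaries

**Fitted model and mismatch.** The label set $[K]$ carries a positive probability vector $\pi$, and $\Pi=\mathrm{diag}(\pi)$. It is partitioned into $K_0$ *classes*, which are the fitted communities. The symmetric matrix $P^0$ is constant on each pair of classes. The *mismatch* is a symmetric matrix $H\ne0$ with
$$\sum_{b\in\beta}H_{ab}\pi_b=0\qquad\text{for every label } a \text{ and every class }\beta. \tag{1}$$
Put $P^r=P^0+rH$ for $r\in[0,1]$. We assume that $P^0$ and $P^1$ have positive entries.

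Condition (1) says that a node's expected number of neighbors in each class does not depend on $r$. For $K_0=1$ it is the usual equal-degree condition. It implies $P^0\Pi H=0$.

**Random graph.** Under $\mathbb P_{t,r}$, the labels $x_1,\dots,x_n$ are i.i.d. with law $\pi$. Given the labels, each pair $u<v$ receives an independent $\mathrm{Poisson}(tP^r_{x_ux_v}/n)$ number of edges. We call $t$ the *density* and denote the graph by $G$. For $e=uv$ we abbreviate $P^r_e=P^r_{x_ux_v}$ and $H_e=H_{x_ux_v}$.

At $r=0$, the graph follows the fitted model with $K_0$ communities. Randomly dividing the edges produces graphs of smaller densities that are independent given the labels. Remark 1 covers Bernoulli edges.

### C. Problem Formulation

A *rule* maps $G$ to a vector $z\in[-1,1]^n$. It may be randomized and may use the parameters. Define
$$S(z)=\frac1n\sum_v z_ve_{x_v},\qquad \mathrm{Adv}_n(t,r)=\sup_{\text{rules}}\ \mathbb E_{t,r}|HS(z)|.$$
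The mismatch is *weakly recoverable* at $(t,r)$ if $\mathrm{Adv}_n(t,r)\not\to0$. When $H$ has the largest possible rank $K-K_0$, this means that two labels in a common class can be told apart better than by chance. The advantage is nondecreasing in $t$. Set
$$t_c=\sup\{t\ge0:\ \mathrm{Adv}_n(t,r)\to0\text{ for every }r\in[0,1]\}. \tag{2}$$
The problem is to decide from $G$ whether $r=0$.

## III. Theoretical Foundation: Recoverability and Testability of Model Mismatch

### A. Sharpness of the Recovery Transition

Failure of weak recovery only says that certain correlations tend to zero. Contiguity needs a rate, which the first theorem supplies.

**Theorem 1** (finite susceptibility). *Let $t<t_c$. There are finite numbers $\varepsilon_\ell\to0$ such that, for all fixed $\ell\ge1$ and $k\ge0$,*
$$\limsup_{n}\ \sup_{r\in[0,1]}\ \frac1n\sum_{u<v}\mathbb E_{t,r}\Big[\mathbb E_{t,r}[H_{x_ux_v}\mid G,x_1,\dots,x_k]^2\ \mathbf 1_{\mathrm{dist}(u,v)\ge\ell}\Big]\le\varepsilon_\ell .$$

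*Proof outline.* The complete proof is in Appendices A–C.

**Step 1.** Show that below $t_c$, every rule succeeds with only exponentially small probability.

**Step 2.** Show that large correlations between nearby nodes could be amplified into recovery. Hence they are exponentially unlikely too.

**Step 3.** Deduce that information about the mismatch contracts when it passes through a large ball.

**Step 4.** Apply this contraction at the rate of revealed labels that maximizes the information gained per label. ∎

### B. Theoretical Guarantees on Mismatch Detectability

Fix $\ell\ge2$ and call a cycle *short* if its length is at most $\ell$. Two parallel edges form a cycle of length two. Let $\mathcal E_\ell$ be the set of edges on short cycles, and let $G^-=G\setminus\mathcal E_\ell$. Let $L(G)$ be the likelihood ratio of $G$ under $\mathbb P_{t,r}$ against $\mathbb P_{t,0}$. Define
$$L_\ell(G)=\exp\Big(-\sum_{j=2}^{\ell}\frac{t^jr^j\,\mathrm{trace}\,(H\Pi)^j}{2j}\Big)\ \mathbb E_{t,0}\Big[\prod_{e\in\mathcal E_\ell}\frac{P^r_e}{P^0_e}\ \Big|\ G\Big]. \tag{3}$$

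**Theorem 2** (threshold for model mismatch). *If $t<t_c$, the following hold for all $r,r'\in[0,1]$.*

*(a) For large $n$, the Kullback–Leibler divergence between the laws of $G$ under $\mathbb P_{t,r}$ and $\mathbb P_{t,r'}$ is at most $C(r-r')^2$. In particular, these laws are mutually contiguous.*

*(b) The total variation distance between the laws of $G^-$ under $\mathbb P_{t,r}$ and $\mathbb P_{t,0}$ tends to zero as $n\to\infty$ and then $\ell\to\infty$.*

*(c) For every $\eta>0$, $\ \lim_{\ell}\limsup_n\mathbb P_{t,0}(|L-L_\ell|>\eta)=0$.*

*In the other direction, call $r>0$ regular if no nonzero eigenvalue of $rH\Pi$ is an eigenvalue of $P^0\Pi$. All but finitely many $r$ are regular.*

*(d) Suppose that $r$ is regular and that the mismatch is weakly recoverable at $(t_0,r)$ for some $t_0<t$. Then, along a subsequence of $n$, there is a test of $\mathbb P_{t,0}$ against $\mathbb P_{t,r}$ with false alarm probability at most $e^{-cn}$ and power tending to one. If $t>t_c$, the hypothesis holds for every $r$ in some interval of positive length.*

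*Proof outline.* For (a), Theorem 1 bounds the derivative of the divergence in $r$ by the square root of its derivative in $t$. For (b) and (c), it shows that only nearby pairs contribute to the derivative in $r$, and an edge between such a pair closes a short cycle. Part (d) uses Algorithm 1. The complete proof is in Appendix D. ∎

By (b), for every $\eta>0$ the two graphs can be coupled to differ in at most $C_\eta$ edges with probability at least $1-\eta$. For $K_0=1$, formula (3) reduces to the cycle-count formula of [2]. For $K_0>1$, each cycle is also weighted by the posterior law of the fitted communities that it visits.

**Remark 1.** The block model with $\mathrm{Bernoulli}(tP^r_e/n)$ edges is within $o(1)$ in total variation of our model conditioned on having no parallel edges. By Lemma 7 with $\ell=2$, our model is in turn mutually contiguous, jointly with the labels, to the Bernoulli model with a Poisson number of uniformly placed double edges. So $t_c$ is the same for both models. Contiguity, (b), consistency of the test in (d), and (c) with the sum starting at $j=3$ all carry over.

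### C. Case Study: Symmetric Splits

Call the mismatch *symmetric* if the classes are the orbits of a group of permutations of $[K]$ that preserves $\pi$ and $H$. This covers splitting any set of fitted communities into equal, interchangeable parts. The fitted model need not have any symmetry.

**Theorem 3** (symmetric splits). *For a symmetric mismatch, $t_c=\sup\{t:\mathrm{Adv}_n(t,1)\to0\}$.*

The proof is in Appendix E. Theorems 2 and 3 give the following.

**Corollary 1** ($K_0$ against $K_0+1$ communities). *Take a block model with positive connection probabilities, and a community of proportion $p$ and internal connectivity $a$. Split it into equal halves, with connectivity $a+b$ within each half and $a-b$ between them, where $0<|b|<a$. Let $t_*$ be the weak recovery threshold for the two halves in the split model.*

*For $t<t_*$, the two models are mutually contiguous, so no estimator of the number of communities is consistent under both. For $t>t_*$, a consistent test exists along a subsequence, provided that $bp$ is not an eigenvalue of $P^0\Pi$.*

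Revealing the fitted labels and applying [3] gives contiguity for $tpb^2<a$. That argument gives away information which the graph does not contain. Corollary 1 holds up to the threshold of the actual problem.

## IV. Mismatch Tests

Below $t_c$, Theorem 2(c) and the Neyman–Pearson lemma show that (3) is an asymptotically optimal mismatch metric. It needs only the posterior of the fitted model. Above $t_c$ we use the following test.

> **Algorithm 1** (held-out mismatch test)
>
> **Input:** a graph of density $t$, the fitted model, a method that produces candidate vectors from a graph of density $t_0<t$, and a tolerance.
>
> **Step 1.** Divide the edges into a training graph of density $t_0$ and a held-out graph. Compute a list of candidates from the training graph.
>
> **Step 2.** Let $p(y)=y\prod_\mu(y-\mu)$, where $\mu$ ranges over the eigenvalues of $P^0\Pi$. Write $p(y)^2=\sum_{j\ge2}c_jy^j$.
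>
> **Step 3.** Reject if $\sum_jc_jN_j(z,z)$ exceeds the tolerance for some candidate $z$. Here $N_j$ is the held-out path count of Lemma 2.

Step 3 takes linear time per candidate. We do not claim that suitable candidates, or the posterior in (3), can always be computed efficiently.

## V. Related Work

Contiguity to an Erdős–Rényi graph was proved up to the sharp threshold for two symmetric communities in [3], in a second moment regime in [4], and for disassortative models in [5]. The closest work is [2], whose results extend to planted factor graphs and whose null models have no planted structure. These papers use small subgraph conditioning [6]. To our knowledge, Theorem 2 is the first sharp contiguity result at bounded degree for a general null model with partially recoverable communities.

For null models with communities, goodness-of-fit tests [7] and likelihood criteria [8] have been analyzed at growing degree. Planted-versus-planted testing has been studied for low-degree polynomials in submatrix and dense subgraph models [9], [10]. At bounded degree, spectral methods find the eigenvalues above the Kesten–Stigum bound [11]–[13].

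Several ingredients have precedents. Theorem 1 is modeled on sharpness results in percolation [14], [15]. Overlap bounds of order $1/n$ lead to likelihood ratio limits for spiked Wigner matrices in [16]. Revealing labels to decorrelate a posterior is the pinning method [17], [18]. Our choice of pinning rate resembles the contact point arguments of Hamilton–Jacobi methods [19]. Lemma 4 is a Kesten–Stigum variance calculation, as in [20]. Held-out subgraph counts appear in [11], and Appendix E uses a gauge transformation in the spirit of [21].

## VI. Conclusion and Future Work

For degree-preserving refinements of a positive block model, detectability and mismatch are governed by one threshold. Until the missing structure can be recovered at some strength, it is visible only through short cycles.

We do not give a formula for $t_c$ or treat $t=t_c$. For an asymmetric mismatch, we do not know whether $r=1$ alone determines $t_c$. As in [2], the testing statement above the threshold holds along a subsequence.

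# Supplementary Material

Put $F(a)=He_a$ and $\tilde F(a)=(1,F(a))$. Then $H_{ab}=F(a)^TH^+F(b)$. By (1), $F(x_v)$ has mean zero given the class of $x_v$. We use four standard facts.

**(P1)** For independent Poisson counts $N_e$ with means $\nu_e$, we have $\partial_{\nu_e}\mathbb E\Phi=\mathbb ED_e\Phi$. We also have the Mecke formula $\mathbb E[N_e\Phi(N)]=\nu_e\mathbb E\Phi(N+e)$ and its multivariate version [22].

**(P2)** If $|D_e\Phi|\le C$ and $\sum_e\nu_e\le Cn$, then $\mathbb P(|\Phi-\mathbb E\Phi|>u)\le2e^{-cu^2/n}$ for $u\le n$ [23].

**(P3)** The number of nodes in a ball of fixed radius has bounded exponential moments of every order. A sum over nodes of a polynomially bounded function of the labeled ball has variance $O(n)$. These follow from branching process domination and the Efron–Stein inequality.

**(P4)** For every event $\mathcal A$, $\ \mathbb P_{t,r}(\mathcal A)\le\mathbb P_{t,r'}(\mathcal A)^{1/2}e^{C(r-r')^2n}$. This is the Cauchy–Schwarz inequality for the likelihood ratio of $(G,x)$.

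## Appendix A. Rare Success Implies Weak Recovery

**Lemma 1.** *Fix $t,\eta>0$. There are $\eta',\gamma_0,C>0$, independent of $r$, with the following property for large $n$ and $\log n\le m\le\gamma_0n$. Suppose that some rule has $\mathbb P_{t,r}(|HS(z)|\ge\eta)\ge e^{-m}$. Then one can compute from $G$ a list of at most $e^{C\sqrt{nm}}$ vectors which, with probability at least $1-1/n$, contains a $z$ with $|HS(z)|\ge\eta'$.*

*Proof.* Some row $g$ of $H$, rescaled so that $|g|\le1/2$, satisfies $|\frac1n\sum z_vg(x_v)|\ge\eta_1$ with probability at least $e^{-m}/K$, where $\eta_1=c\eta$. Let $k=\lceil C_0\sqrt{nm}\rceil$ with $C_0$ large, and choose $\gamma_0$ so that $k\le n/2$. Let $U$ be a uniform $k$-set of nodes. Given $x$, draw independent signs $\xi_v$ with means $g(x_v)$. Put
$$i=\log\big(2^k\,\mathbb P(\xi_U\mid G,U)\big),\qquad\text{so that}\quad |i|\le k.$$

The event $|\sum_{v\in U}z_v\xi_v|\ge\eta_1k/2$ has probability at least $e^{-m}/2K$. If the signs were uniform and independent of $G$, its probability would be at most $2e^{-2c_1k}$, where $c_1=\eta_1^2/16$. So its intersection with $\{i\le c_1k\}$ has probability at most $2e^{-c_1k}$. Since $k\ge C_0m$, we get $\mathbb P(i>c_1k)\ge e^{-m}/4K$.

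Changing one edge or one sign changes $i$ by $O(1)$. By coupling, changing one label changes $\mathbb E[i\mid x,U]$ by $O(1)$. Also $\mathbb E[i\mid U]$ does not depend on $U$. For large $C_0$, (P2) and bounded differences give $\mathbb P(|i-\mathbb Ei|>c_1k/4)\le e^{-4m}$. Hence $\mathbb Ei\ge3c_1k/4$ and $\mathbb P(i<c_1k/2)\le n^{-4}$.

Now let $\mathcal A$ be any event of $(G,x)$ with probability at least $1/n$, and let $\mathbb Q=\mathbb P(\cdot\mid\mathcal A)$. Then $\mathbb E_{\mathbb Q}i\ge c_1k/3$. Write $\mathsf H$ for entropy under $\mathbb Q$. The chain rule and Gibbs' inequality give
$$\mathbb E_U\sum_{v\in U}\mathsf H(\xi_v\mid G,\xi_{U\setminus v})\le \mathbb E_U\,\mathsf H(\xi_U\mid G)\le k\log2-c_1k/3 .$$
So there is a fixed $(k-1)$-set $U'$ for which $\mathbb E_{\mathbb Q}|\mathbb E_{\mathbb Q}[\xi_v\mid G,\xi_{U'}]|\ge c_1/3$ on average over $v\notin U'$.

Let $z'_v$ be the sign of this conditional mean, and let $z'=0$ on $U'$. Then $\frac1n\sum z'_vg(x_v)$ has $\mathbb Q$-mean at least $c_1/6$. It is therefore at least $c_1/12$ with $\mathbb Q$-probability at least $c_1/6$. Add to the list the vectors $z'$ for all $2^{k-1}$ values of $\xi_{U'}$.

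Start from the empty list and repeat, each time with $\mathcal A$ the event that the current list fails. After $O(\log n)$ rounds this event has probability below $1/n$. ∎

**Lemma 2.** *Fix $\epsilon,\delta>0$ and $j\ge1$. There are $\gamma>0$ and a statistic $N_j(z,z')$ of a graph of density $\epsilon$, both independent of $r$, with the following property for large $n$. For all fixed $z,z'\in[-1,1]^n$ and all $x$ whose label frequencies are within $\gamma$ of $\pi$,*
$$\mathbb P\big(|N_j(z,z')-S(z)^TP^r(\Pi P^r)^{j-1}S(z')|>\delta\ \big|\ x\big)\le e^{-\gamma n}.$$

*Proof.* Let $N_j=\epsilon^{-j}n^{-1}\sum z_{v_0}z'_{v_j}$. The sum runs, with edge multiplicities, over self-avoiding paths $v_0,\dots,v_j$ whose nodes all have degree at most $D$. Without the degree restriction, the conditional mean is the stated quantity up to $O(\gamma+1/n)$. For large $D$, the restriction changes the mean by at most $\delta/4$, uniformly in $z$ and $z'$. Adding an edge changes $nN_j$ by at most $C_D$. Apply (P2). ∎

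**Lemma 3.** *Fix $t'<t$ and $r_*,\eta>0$. There are $\gamma,c>0$ such that, for large $n$ and all $r\ge r_*$, the following holds. If some rule has $\mathbb P_{t',r}(|HS(z)|\ge\eta)\ge e^{-\gamma n}$, then $\mathrm{Adv}_n(t,r)\ge c$.*

*Proof.* Divide the graph into parts of densities $t'$ and $t-t'$. Lemma 1 gives a list of size $e^{C\sqrt\gamma n}$ from the first part. For $s=S(z)-S(z')$, put
$$d(z,z')^2=s^TP^r\Pi P^rs\ \ge\ r^2s^TH\Pi Hs .$$
Fix a small $\delta$, and then take $\gamma$ small. By Lemma 2 and a union bound, with high probability the second part estimates $d^2$ within $\delta$ for all pairs in the list.

Choose a maximal sublist whose pairwise estimates exceed $2\delta$. Its size is bounded, since the vectors $S(z)$ lie in a bounded subset of $\mathbb R^K$. Every member of the list has $d^2\le3\delta$ to some member of the sublist. So for small $\delta$, the sublist contains a $z$ with $|HS(z)|\ge\eta'/2$. Output a uniformly random member of the sublist. ∎

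Consequently, if $\mathrm{Adv}_n(t,r)\to0$ and $t'<t$, then for each $\eta>0$ there is $\gamma>0$ with
$$\sup_{\text{rules}}\ \mathbb P_{t',r}(|HS(z)|\ge\eta)\le e^{-\gamma n}\qquad\text{for large }n. \tag{S1}$$
For $r=0$ this follows instead from Hoeffding's inequality, conditionally on the classes. In particular, (S1) holds for every $t'<t_c$ and every $r$.

## Appendix B. Local Correlations Are Bounded

Call a matrix $W$ *$D$-sparse* if it has zero diagonal, entries bounded by $D$, at most $D$ nonzero entries in each row and column, and $\sum W_{uv}^2\le n$. In the next lemma, it is essential that $M$ does not depend on $D$.

**Lemma 4.** *Fix $t<t_c$ and $r$. There is $M$ such that for every $D$ there is $\gamma>0$ with the following property. For large $n$, every $D$-sparse $W$ computed from $G$ satisfies*
$$\mathbb P_{t,r}\Big(\Big|\frac1n\sum_{u,v}W_{uv}\tilde F(x_u)F(x_v)^T\Big|>M\Big)\le e^{-\gamma n}.$$

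*Proof.* For $r=0$, the sum has mean zero given $G$ and the classes, and bounded differences applies. Let $r>0$. The constant coordinate of $\tilde F$ is covered by (S1), with $z_v=D^{-2}\sum_uW_{uv}$. The other coordinates form $H\Gamma_nH$, where $\Gamma_n=\frac1n\sum W_{uv}e_{x_u}e_{x_v}^T$.

Suppose that the claim fails for some $D$. By compactness, along a subsequence there is an event of probability $e^{-o(n)}$ on which the label frequencies tend to $\pi$ and $\Gamma_n$ tends to a fixed $\Gamma$ with $|H\Gamma H|\ge M-1$. Condition on $(x,W)$ in this event.

Choose $\epsilon>0$ with $t+2\epsilon<t_c$. Let $A'$ and $A''$ be the adjacency matrices of two fresh graphs of density $\epsilon$. Put
$$B=\epsilon^2P^r\Pi P^r,\qquad\kappa=\big(\epsilon\max_{a,b}P^r_{ab}\big)^2 .$$
Since $B\succeq cH^2$, we can write $H=JB^{1/2}$ for a fixed matrix $J$. Then $H\Gamma H=J\hat\Gamma J^T$, where $\hat\Gamma=B^{1/2}\Gamma B^{1/2}$. Expand $\hat\Gamma$ in singular vectors. If $M$ is large in terms of $K$, $J$ and $\kappa$, there is a unit right singular vector $y$ with $Jy\ne0$ whose singular value satisfies $\lambda^2\ge\max(1,2\kappa)$. Choose $s_0$ with $B^{1/2}s_0=y$.

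Reveal each label independently with probability $\delta$. Put $u^0_v=s_0(x_v)/(\delta\pi_{x_v})$ at revealed nodes and $u^0_v=0$ elsewhere. Iterate
$$u^{i+1}=W_iA'A''u^i,\qquad s_{i+1}=\Gamma_iBs_i,$$
where $(W_i,\Gamma_i)$ is $(W,\Gamma)$ for even $i$ and $(W^T,\Gamma^T)$ for odd $i$. Then $|s_i|\le C_D\lambda^i$, and $Hs_i=\lambda^iJy$ for even $i$.

For fixed $i$, a coordinate of $A'A''u^i$ is found by exploring edges of $A'$, $A''$ and $W$ in cyclic order. The size of the exploration has bounded moments. With probability $1-O(1/n)$, no fresh edge lands within distance two, in the support of $W$, of a node already visited. In that case no fresh edge is used twice, because $A'$ and $A''$ alternate. So explorations from distinct nodes are asymptotically independent branching processes.

Let $V_i=\limsup\mathbb E|u^i|^2/n$, and assume inductively that $S(u^i)\to s_i$ in $L^2$. The compound Poisson formulas show that the coordinates of $A'A''u^i$ have asymptotic means $(Bs_i)(x_v)$, asymptotic variances at most $\kappa V_i+C|s_i|^2$, and vanishing covariances. Since $\sum W_{uv}^2\le n$, we obtain $S(u^{i+1})\to s_{i+1}$ in $L^2$ and
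$$V_{i+1}\le\kappa V_i+C_D|s_i|^2 .$$
Thus $V_i\le C\kappa^i/\delta+C_D\lambda^{2i}$. For a large even $i$, the vector $u=\lambda^{-i}u^i$ satisfies $HS(u)\to Jy$ and $\limsup\mathbb E|u|^2/n\le C_D$, with $C_D$ independent of $\delta$.

Clipping $u$ at level $R$ changes $S(u)$ by at most $|u|^2/(nR)$. After clipping and rescaling, we get $z\in[-1,1]^n$ with $|HS(z)|\ge\eta_0$ with conditional probability at least $1/2$. Here $\eta_0>0$ does not depend on $\delta$. Guessing the revealed labels gives a rule at density $t+2\epsilon$ that succeeds with probability at least $K^{-2\delta n}e^{-o(n)}$. For small $\delta$ this contradicts (S1). ∎

A *Poisson system* has a node set $V$ of $\mathrm{Poisson}(n)$ size, with labels and edge rates as before. Each node is *pinned*, meaning that its label is revealed, independently with probability $h$. Let $\mathcal O$ consist of the graph and the pins, and put
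$$b_v=\mathbb E[F(x_v)\mid\mathcal O],\qquad w=\frac1n\sum_{v\in V}|b_v|^2 .$$

**Lemma 5.** *Fix $t<t_c$ and $r_0$. There is $M$ such that for all $\eta,D$ there are $\delta,\gamma>0$ with the following property. If $h\le\delta$, $|r-r_0|\le\delta$ and $n$ is large, then with probability at least $1-e^{-\gamma n}$,*
$$w\le\eta\qquad\text{and}\qquad\frac1n\sum_{(u,v)\in\mathcal S}\big|\mathbb E[\tilde F(x_u)F(x_v)^T\mid\mathcal O]\big|^2\le M .$$
*Here $\mathcal S$ is any set of pairs of distinct nodes, chosen from $\mathcal O$ with possible randomization, in which each node occurs at most $D$ times. The statement remains true if one node is added, its label is revealed, or the pins in a set chosen from the graph are erased.*

*Proof.* Take $a>1$ with $a^2t<t_c$. Except with exponentially small probability, the system can be obtained by deleting nodes and edges from a graph with $\lceil an\rceil$ nodes and density $a^2t$, and it has at most $2\delta n$ pins. Guessing the pins costs a factor $K^{2\delta n}$, and (P4) accounts for the change in $r$. So for small $\delta$, (S1) and Lemma 4 hold for rules that use $\mathcal O$. Let $M_0$ be the resulting constant in Lemma 4.

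If $w>\eta$, use a suitable coordinate of $(b_v)$, rescaled, as $z$. Then a coordinate of $HS(z)$ has conditional mean at least $c\eta$.

If the second sum exceeds $M$, some entry of the conditional expectations defines a matrix with squared norm $nX$, where $X\ge M/(K^2+K)$. Divide this matrix by $\sqrt X$. For large $M$, the corresponding entry of the sum in Lemma 4 then has conditional mean $\sqrt X\ge2M_0$.

In both cases the variable is bounded. It therefore exceeds half of its conditional mean with conditional probability bounded below. So both events are exponentially unlikely. ∎

## Appendix C. Proof of Theorem 1

Fix $t_1<t_2<t_c$. We prove the theorem at density $t_1$, working first with the Poisson system. The event $|V|>2n$ contributes exponentially little to all expectations below, and we discard it when convenient.

Add a root $o$ to the system and treat it like any other node. The Mecke formula gives
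$$q(h):=\mathbb Ew=\mathbb E|b_o|^2,$$
where the first expectation refers to the unrooted system. Let $\mathcal O_\ell$ be the observation with the pins within distance $\ell$ of $o$ erased. Define
$$q_\ell(h)=\mathbb E\big|\mathbb E[F(x_o)\mid\mathcal O_\ell]\big|^2,\qquad\Delta(h)=\sum_{s\ge1}e^{-s}\big(q(h+s/n)-q(h)\big),$$
with $q(h)=q(1)$ for $h>1$. Then $q_\ell$ is nonincreasing in $\ell$, and
$$q_\ell(h)\le q(h)\le q_\ell(h)+C_\ell h. \tag{S2}$$

### A. Contraction through a ball

**Lemma 6.** *For every $\epsilon>0$ there are $L,\delta,C_\epsilon$ such that, for large $n$, all $r$ and all $h\le\delta$,*
$$q_L(h)\le\epsilon\,q(h)+C_\epsilon\big(\Delta(h)+1/n\big).$$

*Proof.* By compactness, it suffices to treat $r$ near a fixed $r_0$. We will choose $L$ and then $D$. Write $\mathrm{err}$ for any term bounded by $C_{L,D}(\mathbb Ew^{3/2}+\Delta+1/n)$. Constants without subscripts do not depend on $L$ or $D$. Fix $1\le\ell\le L$.

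**Step 1: an ideal model.** Let $T$ be a branching tree of depth $\ell$. Its root label has law $\pi$, and a node with label $a$ has $\mathrm{Poisson}(t_1P^r_{ab}\pi_b)$ children with label $b$. Let $\Lambda$ be generation $\ell$. Take an independent Poisson system, with node set $V$ and quantities $b_v$ and $w$. Join $j\in\Lambda$ to $v\in V$ at rate $\tau P^\rho_{x_jx_v}/n$, where $\rho\in[0,r]$ and $\tau\in[t_1,t_2]$. Let $\mathcal Y$ be the resulting rooted graph with its pins, and put
$$\phi=\mathbb E[F(x_o)\mid\mathcal Y],\qquad Q(\rho,\tau)=\mathbb E|\phi|^2 .$$

At $(\rho,\tau)=(r,t_1)$, compare this model with the true rooted system with erased pins, including the labels in both. On the support of the ideal model, the log ratio of the true density to the ideal density is
$$-\frac{t_1}n\sum_{\{i,j\}\subset T}P^r_{x_ix_j}+t_1\sum_{i\in T\setminus\Lambda}\Big((P^r\pi)_{x_i}-\frac1n\sum_{v\in V}P^r_{x_ix_v}\Big).$$
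The second sum has ideal mean zero. So the divergence of the ideal law from the true law is at most $C_L/n$. This has two consequences.

(i) By the chain rule and Pinsker's inequality, the total variation distance between the two posteriors, given any common observation, has ideal mean square at most $C_L/n$.

(ii) By the Hellinger bound, the mean of a $[0,1]$-valued variable under either law is at most twice its mean under the other, plus $C_L/n$.

In particular,
$$q_\ell\le4Q(r,t_1)+C_L/n. \tag{S3}$$

The joining edges can be generated by thinning label-independent candidate edges of rate $C/n$. Pin every $v\in V$ that meets a candidate. Let $b_v^+$ be the posterior mean of $F(x_v)$ in the system with these extra pins. Given the extra pins, $\mathcal Y$ and $x_T$ carry no further information about $x_V$.

Put $w^\Delta=\frac1n\sum_v|b_v^+-b_v|^2$. Orthogonality of martingale increments gives $\mathbb E[w^\Delta\mid T]\le q(h+C|\Lambda|/n)-q(h)$. Since $|\Lambda|$ has all exponential moments,
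$$\mathbb E\big[(1+|\Lambda|)^4w^\Delta\big]\le C_L\Delta. \tag{S4}$$

**Step 2: trading mismatch for density.** By (1), the shape and classes of $T$ are independent of $x_o$ given its class. At $\rho=0$ the joining edges depend only on classes. Hence $Q(0,\tau)=0$.

The function $\phi$ maximizes $\mathbb E[2F(x_o)\cdot\phi-|\phi|^2]$, and the maximum is $Q$. So we may differentiate $Q$ with this function held fixed. By (P1), with $e$ ranging over $\Lambda\times V$,
$$\partial_\tau Q=\frac1n\mathbb E\sum_eP^\rho_eZ_e,\qquad\partial_\rho Q=\frac\tau n\mathbb E\sum_eH_eZ_e,$$
where $Z_e=2(F(x_o)-\phi)\cdot D_e\phi-|D_e\phi|^2$. Bayes' rule gives
$$\mathbb E[P^\rho_e(F(x_o)-\phi)\mid\mathcal Y]=\mathbb E[P^\rho_e\mid\mathcal Y]\,D_e\phi .$$
Define
$$\mathcal D=\frac1n\mathbb E\sum_e|D_e\phi|^2,\qquad\mathcal K=\frac1n\mathbb E\sum_e\big|\mathbb E[H_e\tilde F(x_o)\mid\mathcal Y]\big|^2 .$$
Then $\partial_\tau Q\ge c\mathcal D$. Since $\phi$ is bounded, also $|\partial_\rho Q|\le C\sqrt{\mathcal K\mathcal D}$. Along the segment from $(0,t_2)$ to $(r,t_1)$, the derivative of $Q$ is at most $C\sqrt{\mathcal K\mathcal D}-c\mathcal D\le C\mathcal K$. Therefore $Q(r,t_1)\le C\sup_{\rho,\tau}\mathcal K$.

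Let $c_j=\mathbb E[\tilde F(x_o)F(x_j)^T\mid\mathcal Y]$. For $e=jv$, conditioning first on the extra pins and $x_T$ gives
$$\mathbb E[H_e\tilde F(x_o)\mid\mathcal Y]=c_jH^+b_v+\mathbb E\big[\tilde F(x_o)F(x_j)^TH^+(b_v^+-b_v)\mid\mathcal Y\big].$$
With (S4), this yields
$$Q(r,t_1)\le C\sup_{\rho,\tau}\mathbb E\Big[w\sum_{j\in\Lambda}|c_j|^2\Big]+\mathrm{err}. \tag{S5}$$

**Step 3: removing the dependence on $\rho$.** Freeze the functions $c_j$ at a given $(\rho,\tau)$, and put
$$\Psi=\sum_j\big(2\langle c_j,\tilde F(x_o)F(x_j)^T\rangle-|c_j|^2\big).$$
At this $\rho$, the mean of $w\Psi$ is the expectation in (S5). At any other value of $\rho$, it is at most the corresponding expectation there.

The function $\Psi$ depends only on $(\mathcal Y,x_T)$, and $|\Psi|\le C|\Lambda|$. So (P1) gives
$$|\partial_\rho\mathbb E[w\Psi]|\le C\,\mathbb E\Big[w|\Lambda|^2\frac1n\sum_v|b_v^+|\Big]\le C\,\mathbb E\big[w|\Lambda|^2(\sqrt w+\sqrt{w^\Delta})\big]\le\mathrm{err}.$$
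The last step uses the independence of $w$ and $T$, the bound $w|\Lambda|^2\sqrt{w^\Delta}\le w^2+|\Lambda|^4w^\Delta$, and (S4).

The expectation in (S5) increases with $\tau$, by thinning and Jensen's inequality. Let $Y_\ell$ be its value at $(r,t_2)$. We have shown that
$$q_\ell\le CY_\ell+\mathrm{err}. \tag{S6}$$

**Step 4: returning to the true graph.** The event $|T|>D$ contributes at most $Cq\,\mathbb E[|T|;|T|>D]$ to $Y_\ell$.

Divide the joining edges at random into base edges of density $t_1$ and extra edges of density $t_2-t_1$. Add extra edges in the same way to the true rooted system. This leaves the divergence in Step 1 unchanged.

In the ideal model, observing $T$ and the base edges changes $b_v$ by a conditional expectation of $b_v^+-b_v$. By (S4) and (i), on $\{|T|\le D\}$ we may therefore replace $w$ and $c_j$ by their true-model versions, at the cost of a constant factor and $\mathrm{err}$. The new $w$ is computed without the extra edges. By (ii), we may then pass to the true law at the same cost.

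If $hD\le1/2$, a ball with at most $D$ nodes contains no pin with conditional probability at least $1/2$. So restoring the erased pins costs a factor of two. By Jensen's inequality, we may also enlarge the extra edges to a whole graph $G^+$ of density $t_2-t_1$. Summing over $\ell$ and applying the Mecke formula, we obtain
$$\sum_{\ell\le L}Y_\ell\le C\,\mathbb E[wX]+CLq\max_{\ell\le L}\mathbb E[|T|;|T|>D]+\mathrm{err},$$
where
$$X=\frac1n\sum_{(u,j)}\big|\mathbb E[\tilde F(x_u)F(x_j)^T\mid\mathcal O,G^+]\big|^2 .$$
This sum is over pairs at some distance $\ell\in[1,L]$ such that the ball of radius $\ell$ about $u$ has at most $D$ nodes. Each $u$ has at most $D$ partners, so $X\le CD$.

If $j$ has more than $D'$ nodes within distance $L$, then $u$ has more than $D'$ nodes within distance $2L$. For large $D'$, (P3) and Chebyshev's inequality show that such pairs contribute at most $1$ to $X$, except with probability $C_{L,D}/n$. Lemma 5 at density $t_2$ bounds the contribution of the remaining pairs by $M$. Hence $\mathbb E[wX]\le(M+1)q+\mathrm{err}$.

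Averaging (S6) over $\ell$ now gives
$$q_L\le C\Big(\frac1L+\max_{\ell\le L}\mathbb E[|T|;|T|>D]\Big)q+C_{L,D}\big(\mathbb Ew^{3/2}+\Delta+1/n\big).$$
By Lemma 5, $\mathbb Ew^{3/2}\le\sqrt\eta\,q+O(1/n)$ for any fixed $\eta$, once $\delta$ is small. Choose $L$, then $D$, then $\eta$. ∎

### B. A maximum principle

Apply Lemma 6 with $\epsilon=1/4$, and put $k_0=4C_{1/4}$. Let $h_*$ maximize $q(h)/(h+k_0/n)$ on $[0,1]$. If $h_*>\delta$, the maximum is bounded. Otherwise, maximality gives
$$q(h_*+s/n)-q(h_*)\le s\,q(h_*)/k_0,$$
so $\Delta(h_*)\le q(h_*)/k_0$. Lemma 6 and (S2) then give $q(h_*)\le\frac12q(h_*)+C(h_*+1/n)$, and the maximum is again bounded. Thus, uniformly in $r$,
$$q(h)\le C(h+1/n)\qquad\text{for all }h. \tag{S7}$$

### C. Distant pairs

Fix $\epsilon>0$ and take $L$ from Lemma 6. Let $m_0\ge8k$ be a large constant. By (S7) and telescoping, $\sum_{m=m_0}^{2m_0}\Delta(m/n)\le Cm_0/n$. So some $m$ in this range has $\Delta(m/n)\le C/n$. For large $m_0$, Lemma 6 gives $q_L(m/n)\le C\epsilon m/n$.

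Differentiating in the pinning probability gives
$$q_L'(h)\ge c\,\mathbb E\sum_{v:\,\mathrm{dist}(o,v)>L}\big|\mathrm{Cov}(F(x_o),F(x_v)\mid\mathcal O_L)\big|^2 .$$
Hence the right side is at most $C\epsilon$ for some $h\in[m/2n,m/n]$.

We next replace the covariances by second moments and restore the erased pins. Let $\eta>0$ be arbitrary. By Lemma 5, the products of the conditional means contribute at most $C\eta nq(h)+o(1)$.

The ball contains a pin with probability at most $C_Lh$. On this event, condition also on $x_o$ and apply Jensen's inequality and Lemma 5. The contribution is at most $C_L\eta nh+o(1)$.

Since $nh$ and $nq(h)$ are bounded and $\eta$ is arbitrary,
$$\mathbb E\sum_{v:\,\mathrm{dist}(o,v)>L}\big|\mathbb E[F(x_o)F(x_v)^T\mid\mathcal O]\big|^2\le C\epsilon+o(1).$$

With probability bounded below, the rooted system has between $n$ and $n+\sqrt n$ nodes. Keep the root and $n-1$ random other nodes. With probability at least $1/2$ they include $k$ pinned nodes, and we keep $k$ random pins among them. The expected number of $v$ that are within distance $L$ of $o$ only through discarded nodes is $o(1)$.

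Jensen's inequality now gives the bound of Theorem 1 for $\ell>L$, with right side $C\epsilon$ and $C$ independent of $k$ and $\epsilon$. Pairs at distance at most $L$ contribute at most $C_L$, so every $\varepsilon_\ell$ is finite. ∎

## Appendix D. Proof of Theorem 2

In parts (a)–(c), fix $t<t_1<t_c$.

### A. Contiguity

Let $\mathcal J(\tau,r)$ be the divergence of the law of $G$ under $\mathbb P_{\tau,r}$ from its law under $\mathbb P_{\tau,r'}$. Put $a_e=\mathbb E_{\tau,r}[P^r_e\mid G]$ and $a'_e=\mathbb E_{\tau,r'}[P^{r'}_e\mid G]$. Adding $e$ multiplies the likelihood ratio by $a_e/a'_e$. By (P1),
$$\partial_\tau\mathcal J=\frac1n\sum_e\mathbb E\Big[a_e\log\frac{a_e}{a'_e}-a_e+a'_e\Big],\qquad\partial_r\mathcal J=\frac\tau n\sum_e\mathbb E\Big[\mathbb E[H_e\mid G]\log\frac{a_e}{a'_e}\Big].$$
Both $a_e$ and $a'_e$ are bounded above and away from zero, so the first summand is at least $c\log^2(a_e/a_e')$. Theorem 1 at density $t_1$, thinning, and the Cauchy–Schwarz inequality give $|\partial_r\mathcal J|\le C\sqrt{\partial_\tau\mathcal J}$ for $\tau\le t_1$.

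Along the segment from $(t_1,r')$ to $(t,r)$, the function $\mathcal J$ starts at zero. Its derivative is at most
$$C|r-r'|\sqrt{\partial_\tau\mathcal J}-(t_1-t)\,\partial_\tau\mathcal J\le C(r-r')^2 .$$
This proves (a), since bounded divergence implies contiguity.

### B. Deleting short cycles

**Lemma 7.** *Fix $t$ and $\ell$. Up to $o(1)$ in total variation, $(G,x)$ can be generated as follows. Draw it conditioned on having no short cycle. Independently draw a Poisson family of labeled cycles, giving the sequence $(a_1,\dots,a_j)$, for $2\le j\le\ell$, the intensity*
$$\frac{t^j}{2j}\prod_{i=1}^j\pi_{a_i}P^r_{a_ia_{i+1}},\qquad a_{j+1}=a_1 .$$
*Place these cycles on uniformly random nodes with the prescribed labels.*

*Proof.* With high probability, the short cycles are node-disjoint. For a potential cycle $\mathsf c$, let $\nu(\mathsf c)=\prod_{e\in \mathsf c}(tP_e^r/n)$, divided by two if $\mathsf c$ has length two. The Mecke formula gives
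$$\mathbb E[\Phi(G,x);\text{disjoint}]=\sum_{m\ge0}\frac1{m!}\sum_{\mathsf c_1,\dots,\mathsf c_m}\mathbb E\Big[\prod_i\nu(\mathsf c_i)\,\Phi\Big(G+\sum_i\mathsf c_i,x\Big);\mathcal A\Big]. \tag{S8}$$
Here $\mathcal A$ requires that $G$ have no short cycle, and that the $\mathsf c_i$ be disjoint and be the only short cycles of the union. For fixed $m$, dropping the requirements on the $\mathsf c_i$ costs $o(1)$.

The sum $\sum_{\mathsf c}\nu(\mathsf c)$ is bounded, and its parts for each label pattern converge in probability to the stated intensities. Dominated convergence finishes the proof. Taking $\Phi=1$ also shows that the probability of having no short cycle tends to $e^{-\nu_r}$, where $\nu_r=\sum_{j=2}^\ell t^j\,\mathrm{trace}(P^r\Pi)^j/2j$. ∎

We prove a stronger form of (b): for every fixed $k$, the laws of $(G^-,x_1,\dots,x_k)$ at strengths $r$ and $0$ satisfy
$$\mathrm{TV}\le C\sqrt{\varepsilon_\ell}+o(1), \tag{S9}$$
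where $\varepsilon_\ell$ refers to density $t_1$.

Let $\varphi\in[0,1]$ be a function of $(G^-,x_1,\dots,x_k)$. Obtain $G$ by thinning a graph $G_1$ of density $t_1$, and put $\psi=\mathbb E[\varphi\mid G_1,x]$. This is a function of $(G_1,x_1,\dots,x_k)$ that does not depend on $r$. By (P1),
$$\partial_r\mathbb E\varphi=\frac{t_1}n\sum_e\mathbb E[H_eD_e\psi]. \tag{S10}$$

Given $x$, expand $\varphi$ in the orthonormal Charlier polynomials of the edge counts of $G$. Conditioning on $G_1$ maps a polynomial of total degree $j$ to $(t/t_1)^{j/2}$ times the corresponding polynomial for $G_1$. Hence
$$\frac{t_1}n\sum_e\mathbb E\big[P^r_e(D_e\psi)^2\big]\le\max_j\ j(t/t_1)^j\le\frac t{t_1-t}.$$
By Theorem 1 and the Cauchy–Schwarz inequality, pairs at distance at least $\ell$ in $G_1$ contribute at most $C\sqrt{\varepsilon_\ell}+o(1)$ to (S10).

The other pairs are those where a new edge closes a short cycle. By the Mecke formula they contribute $\mathbb E[\psi(Y-Y')]$, where
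$$Y=\sum_{e\in\mathcal E_\ell(G_1)}\frac{H_e}{P_e^r},\qquad Y'=\frac{t_1}n\sum_{u<v:\ \mathrm{dist}(u,v)<\ell}H_{x_ux_v}.$$
The same formula gives $\mathbb EY=\mathbb EY'$, and $\mathrm{Var}\,Y'=O(1/n)$ by (P3). So the contribution is $\mathrm{Cov}(\varphi,Y)+o(1)$.

Generate $G_1$ by Lemma 7. Then $Y$ depends only on the label patterns of the added cycles. After thinning and deletion, what remains of these cycles in $G^-$ is a labeled forest in a uniformly random position.

Adding a fixed labeled forest to $G$ and $G_1$ in this way changes the law of $(G_1,G,x)$ by $o(1)$. Indeed, by the Mecke formula, the new density is the number of copies of the forest in $G$ divided by its conditional mean. This ratio tends to one by (P3). The conclusion survives conditioning on the absence of short cycles, because that event has probability bounded below and the forest affects it with probability $o(1)$.

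Thus $\varphi$ is asymptotically independent of the label patterns. Since $Y$ has bounded second moment, $\mathrm{Cov}(\varphi,Y)=o(1)$. All errors are uniform in $\varphi$ and $r$. Integrating (S10) proves (S9), and hence (b).

### C. The likelihood ratio

Apply the following operation to both laws in (S9). Draw the labeled cycles of Lemma 7 at strength $r$. Place them on the first unused nodes among $1,\dots,k$ that have the required labels. Then permute the node names at random. The placement is possible with probability tending to one as $k\to\infty$. By exchangeability, it has the same effect as uniform placement.

At strength $r$, the result is $G$ under $\mathbb P_{t,r}$, up to a vanishing error. At strength $0$, compare the result with (S8). Up to a vanishing error, it is the graph marginal of the measure with density
$$e^{\nu_0-\nu_r}\,\mathbf 1_{\text{disjoint}}\prod_{e\in\mathcal E_\ell}\frac{P_e^r}{P_e^0}$$
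relative to $\mathbb P_{t,0}$. Since $P^0\Pi H=0$, the difference $\nu_r-\nu_0$ equals the sum in (3). Letting $n\to\infty$ and then $k\to\infty$ gives
$$\limsup_n\mathbb E_{t,0}\big|L-L_\ell\mathbf 1_{\text{disjoint}}\big|\le C\sqrt{\varepsilon_\ell}.$$
This proves (c).

### D. Testing above the threshold

Take a subsequence on which $\mathrm{Adv}_n(t_0,r)$ is bounded below. Lemma 1 with $m=\log n$ gives a list of size $e^{o(n)}$. Under the alternative, it contains a $z$ with $|HS(z)|\ge\eta'$ with high probability. Use this list in Algorithm 1.

Let $M_\rho=\Pi^{1/2}P^\rho\Pi^{1/2}$, where $\rho\in\{0,r\}$ is the true strength. By Lemma 2 and a union bound, except with exponentially small probability, the statistics of all candidates are within any fixed $\delta$ of
$$\big|p(M_\rho)\,\Pi^{-1/2}S(z)\big|^2 .$$
For $\rho=0$ this is zero. For $\rho=r$, the range of $\Pi^{1/2}H\Pi^{1/2}$ is invariant under $M_r$, and $M_0$ vanishes on it. By regularity, $p(M_r)$ is invertible on this range. So the displayed quantity is at least $c|HS(z)|^2$. The tolerance $c\eta'^2/2$ gives the required test.

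Finally, let $t>t_c$. There are $t'\in(t_c,t)$ and $r_0>0$ such that $\mathrm{Adv}_n(t',r_0)$ is bounded below along a subsequence. By (P4), the same rule attains a fixed positive value of $|HS(z)|$ at strength $r$ with probability at least $ce^{-C(r-r_0)^2n}$. Fix $t_0\in(t',t)$. By Lemma 3, the mismatch is weakly recoverable at $(t_0,r)$ for all $r$ close to $r_0$. These values include an interval of regular strengths. ∎

## Appendix E. Proof of Theorem 3

Let $\mathcal G$ be the symmetry group, and write $P=P^1$. Suppose that $\mathrm{Adv}_n(t',1)\to0$, and fix $t<t'$. We must show that $\mathrm{Adv}_n(t,r)\to0$ for every $r$.

Define a colored graph $\tilde G_\rho$ as follows. The pair $u<v$ receives plain edges at rate $\rho tP_{x_ux_v}/n$. For each $g\in\mathcal G$, it receives edges of color $g$ at rate $(1-\rho)tP_{x_u,gx_v}/(n|\mathcal G|)$. By (1), forgetting the colors gives $\mathbb P_{t,\rho}$.

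Define side information $O$ as follows. With probability $h$, node $v$ reports a uniform $a_v\in[K]$ and a sign $\xi_v$ with conditional mean $c_0H_{a_vx_v}\in[-\frac12,\frac12]$. We first show that the mutual information satisfies
$$I(x;\tilde G_\rho,O)=I(x;\tilde G_1,O)+o(n)\qquad\text{for each fixed }h\ge0. \tag{S11}$$

### A. Coloring does not change the information

Add pins at a rate $\delta\in[\delta_0,2\delta_0]$. This changes the information by at most $2\delta_0n\log K$. The estimates below are averaged over $\delta$. Let $m_v$ be the posterior law of $x_v$, and put $\chi(a)=a\log a-a+1$. By (P1) and the invariance of $\pi$,
$$\partial_\rho I=\frac tn\sum_{u<v}\mathbb E\Big[\frac1{|\mathcal G|}\sum_g\chi\big(\langle P_{x_u,gx_v}\rangle\big)-\chi\big(\langle P_{x_ux_v}\rangle\big)\Big],$$
where $\langle\cdot\rangle$ denotes the posterior mean.

The function $A(\delta)=\frac1n\mathbb E\sum_v|m_v|^2\le1$ is increasing. Its derivative is at least $\frac cn\sum_{u,v}\mathbb E|\mathrm{Cov}(e_{x_u},e_{x_v})|^2$, with posterior covariances. So we may replace the posterior of each pair by $m_u\otimes m_v$, at a total cost of $o(n)$.

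For a positive vector $y$, put $\Phi(y)=\frac1n\sum_v\chi(y\cdot m_v)$. We claim that $\Phi(y)-\mathbb E\Phi(y)\to0$ in $L^1$.

To see this, observe Poisson marks at each node $v$, arriving at rate $y(x_v)$, for a short time $s$. Let $J_s$ be the conditional log-likelihood of the marks relative to marks of rate one. Its compensator is
$$\int_0^s\sum_v\chi\big(y\cdot m_v(s')\big)\,ds',$$
where $m_v(s')$ is the updated posterior. Its martingale part has variance $O(n)$.

The marks can be generated from extra pins at rate $Cs$. Thus $\frac1n\mathbb E\sum_v|m_v(s')-m_v|^2\le A(\delta+Cs)-A(\delta)$, which averages to at most $Cs/\delta_0$. It follows that, in $L^1$,
$$\frac{J_s}{sn}=\Phi(y)+O\big(\sqrt{s/\delta_0}\big)+o(1).$$
Changing an edge changes $J_s$ by $O(1)$. Resampling the data at a node changes it by at most a constant times one plus the numbers of old and new edges and marks there. So $\mathrm{Var}\,J_s=O(n)$ by the Efron–Stein inequality. Letting $n\to\infty$ and then $s\to0$ proves the claim.

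Since $\Phi$ is Lipschitz, the claim holds uniformly for $y$ in compact sets of positive vectors. The function $\mathbb E\Phi$ is $\mathcal G$-invariant. Indeed, the whole model is invariant when a group element acts on the labels and the $a_v$ and conjugates the colors.

The terms of $\partial_\rho I$ are averages over $u$ of $\Phi$, evaluated at $Pm_u$ and at its images under $\mathcal G$. Hence $\partial_\rho I=o(n)$, uniformly in $\rho$. Integrating and letting $\delta_0\to0$ proves (S11).

### B. Transfer of non-recoverability

The graph and $O$ are independent given $x$, so $I(O;\tilde G)=I(x;O)+I(x;\tilde G)-I(x;\tilde G,O)$. Apply (S11) with and without $O$, and forget the colors. This gives
$$I_{t,r}(O;G)\le I_{t,1}(O;G)+o(n). \tag{S12}$$

The reported signs are marginally independent and uniform. By the chain rule, for $h\le1/2$,
$$I_{t,1}(O;G)\le Ch\sum_v\mathbb E_{t,1}\big|\mathbb E[F(x_v)\mid G,O]\big|^2 .$$
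The bound (S1) holds at $(t,1)$. Guessing the signs, as in Lemma 5, shows that the right side is at most $\eta hn$ for any fixed $\eta$, once $h$ is small and $n$ is large.

Suppose now that $\mathrm{Adv}_n(t,r)$ is bounded below along a subsequence. Then, for some rule and some $a$, the event
$$\Big|\sum_{v\text{ reports }a}z_v\xi_v\Big|\ge chn$$
has probability at least $c$. If $O$ were independent of $G$, its probability would be at most $e^{-c'hn}$. Therefore $I_{t,r}(O;G)\ge cc'hn-\log2$, with $c$ and $c'$ independent of $h$. This contradicts (S12) when $\eta<cc'$. ∎
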